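# More Colors Can Hurt: Comparing Random Initializations of MPNNs Across Graph Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features make message-passing neural networks (MPNNs) more expressive, and one might expect that a richer feature distribution can only help. We determine when one distribution is at least as expressive as another in the size-uniform framework of Nerem et al. One finite palette dominates another exactly when the second arises from the first by merging colors. In particular, $r$ uniform colors dominate $q$ uniform colors if and only if $q$ divides $r$. This holds for random-color Weisfeiler–Leman (WL), for averaging aggregation, and for max aggregation. For WL, every finite divisor-closed set is the set of palette sizes that fail on some graph pair. The failing sizes can need $\exp(n^{1-o(1)})$ trials while all others need one. For size-uniform approximation, we also compare all compactly supported distributions. With averaging aggregation, every distribution of infinite support is optimal. With max aggregation none is, a fair coin computes invariants that uniform features on a cube cannot approximate, and the loss from changing the distribution equals an $\infty$-Wasserstein deficiency up to a factor of two.

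## 1 Introduction

MPNNs with constant input features are no more expressive than the 1-WL test [6, 7]. Independent random node features remove this limitation [2, 3]. At a fixed graph size the choice of distribution matters little, because any distribution that supplies distinct identifiers yields universality [2, 4].

Nerem, Black, Vasileiou, Morris, and Wang [1] study the more demanding setting in which a single Lipschitz network must work on graphs of every size. They show that continuous features can be quantized to finitely many random colors with arbitrarily small uniform error. They also construct graph pairs that $q+1$ uniform colors distinguish but smaller uniform palettes do not.

These results suggest a linear scale, on which expressivity grows with the number of colors and continuous features sit at the top. They do not establish one. The hierarchy in [1] compares *budgets*, so a test allowed $q+1$ colors may choose to use fewer. The quantization theorem replaces continuous features by colors, and says nothing about the reverse replacement. We therefore ask:

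> *Given two feature distributions, when can the second do everything that the first can?*

For example, are three uniform colors at least as good as two? Are uniform features on $[0,1]^d$ at least as good as a coin?

**Our work.** The answer to both example questions is no, and we answer the general question. For finite palettes, the only possible simulation is the obvious one, in which each vertex applies a fixed map to its own color. No advantage in entropy or number of colors can substitute for such a map. For general distributions the answer depends on the aggregation. Averaging networks can use any distribution of infinite support to simulate every other distribution. Networks with max aggregation are sensitive to the topology of the support and to the exact masses of its pieces.

**Contributions.**

1. *Finite palettes.* Distinguishability and size-uniform approximation order palettes in the same way. For uniform palettes this order is divisibility (Theorem 1).
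2. *Colors and trials.* We separate palettes by one trial against $\exp(n^{1-o(1)})$ trials, and characterize the sets of palette sizes that can fail on a graph pair (Theorem 2 and Corollary 3).
3. *Averaging aggregation.* We determine the order on all compactly supported distributions (Theorem 4).
4. *Max aggregation.* We determine this order as well, and the cost of changing distributions within a factor of two (Theorem 5). It follows that no best initialization exists and that the quantization rate of [1] is optimal (Corollary 6).

**Related work.** The closest result is the color hierarchy [1, Theorem 7], in which an additional color moves the testing error across $1/3$. Theorem 2 makes that separation nearly exponential and shows that it can also run in the opposite direction. The universality theorems of Abboud et al. [2] and Gonon et al. [4] concern graphs of bounded size. Grohe [5] remarks that uniform and Gaussian features are equally expressive in his setting. Rosenbluth et al. [8] compare aggregation functions uniformly over graph sizes. We know of no earlier comparison theorem for feature distributions.

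Non-monotonicity is known for a different statistic. The probability that a random coloring is proper need not increase with the number of colors [9], and need not be maximized by the uniform distribution [10].

We use several earlier ideas. The question and the form of Theorem 5 are modeled on the comparison of experiments by Blackwell [11] and Le Cam [12]. Hiding a graph's identity behind an erased block in a tree of Cai–Fürer–Immerman gadgets [13] is due to [1]. What is new in Theorem 2 is the block. Theorem 4 uses a finiteness property of weighted power sums from [14, 15]. Theorem 5 uses an approximate form of bisimulation, whose connection to message passing is developed in [16].

## 2 Formal Framework

We follow the framework of [1], making the feature distribution explicit.

### 2.1 Networks and initialization laws

Graphs are finite, simple, nonempty, and have no input attributes. The norm $\|\cdot\|$ is the maximum norm. A *law* is a compactly supported probability measure on some $\mathbb R^d$. A *palette* is a law with finite support, whose points are called colors. We write $\mathrm{Unif}_q$ for a uniform palette with $q$ colors.

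An MPNN starts from features $h_v^{(0)}=x_v$ and applies finitely many layers

$$h_v^{(\ell+1)}=\mathrm{ReLU}\Big(W_1^{(\ell)}h_v^{(\ell)}+W_2^{(\ell)}\,\mathsf{AGG}_\ell\{\!\{h_u^{(\ell)}:u\sim v\}\!\}+b^{(\ell)}\Big).$$

Each $\mathsf{AGG}_\ell$ is the mean, the order-normalized sum (the sum divided by $|V(G)|$), or the coordinatewise maximum or minimum. Empty aggregates are zero. The scalar output $F(G,x)$ is a ReLU multilayer perceptron (MLP) applied to the mean or the maximum of the final states.

We call $F$ an *averaging network* if it uses only means, order-normalized sums, and mean pooling. We call it a *max network* if all its aggregations are maxima or minima.

We say that $F$ is *$L$-Lipschitz for $\mu$* if $|F(G,x)-F(G,x')|\le L\max_v\|x_v-x'_v\|$ for all graphs and all features in the bounding box of $\operatorname{supp}\mu$. Every MPNN has such a constant, because aggregation and pooling are nonexpansive; see [1, Lemma 1].

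### 2.2 Approximation and distinguishability

Let $\overline F_\mu(G)=\mathbb E\,F(G,\xi)$, where the features $\xi_v$ are independent with law $\mu$.

**Definition 1 (Approximation classes).** $\mathcal A(\mu)$ is the set of graph invariants that are limits, uniformly over all graphs, of functions $\overline F_\mu$. Restricting $F$ to averaging networks or to max networks gives $\mathcal A_{\rm avg}(\mu)$ and $\mathcal A_{\max}(\mu)$.

For a coloring $\chi$, put $\pi_0(v)=\chi(v)$ and $\pi_{i+1}(v)=(\pi_i(v),\{\!\{\pi_i(u):u\sim v\}\!\})$. The sequence $(\pi_i(v))_{i\ge0}$ is the *pattern* of $v$, and $\Pi(G,\chi)$ is the multiset of all vertex patterns. A *trial* with palette $\mu$ draws the colors independently from $\mu$ and returns $\Pi(G,\chi)$.

**Definition 2 (Trial complexity).** For non-isomorphic $G,H$, let $s_\mu(G,H)\in\{1,2,\dots,\infty\}$ be the least $s$ for which the following randomized test exists. Given $s$ independent trials on each of $A,B\in\{G,H\}$, it decides whether $A=B$ with error at most $1/3$ in all four cases.

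For uniform palettes, this is the testing problem of [1, Definition 3].

### 2.3 Converting one law into another

**Definition 3 (Merging and deficiency).** A law $\mu$ is a *merging* of a palette $\nu$ if $\mu=g_*\nu$ for some map $g$ on the colors of $\nu$. For arbitrary laws, the *deficiency* is

$$\Delta(\mu\mid\nu)=\inf_{\varphi}W_\infty(\varphi_*\nu,\mu),$$

where $\varphi$ ranges over continuous maps from $\operatorname{supp}\nu$ to the feature space of $\mu$. Here $W_\infty$ is the infimum of $\operatorname{ess\,sup}\|X-X'\|$ over couplings $(X,X')$ of the two laws.

## 3 Comparison Theorems

We state the results and their main ideas here. The appendices contain the complete proofs.

### 3.1 Finite palettes

**Theorem 1 (Palettes are ordered by merging).** *For palettes $\mu,\nu$, the following are equivalent.*

1. *$\mu$ is a merging of $\nu$.*
2. *$s_\nu(G,H)\le s_\mu(G,H)$ for all non-isomorphic $G,H$.*
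3. *$\mathcal A_{\rm avg}(\mu)\subseteq\mathcal A_{\rm avg}(\nu)$.*
4. *$\mathcal A_{\max}(\mu)\subseteq\mathcal A_{\max}(\nu)$.*
5. *$\mathcal A(\mu)\subseteq\mathcal A(\nu)$.*

*For $\mu=\mathrm{Unif}_q$ and $\nu=\mathrm{Unif}_r$, they hold exactly when $q$ divides $r$.*

The first condition implies the others by converting features at each vertex (Lemma 8). The converses follow from Theorems 2, 4, and 5, together with Lemma 8(c).

### 3.2 Colors and trials

Any finite collection of palettes can be made to fail, without affecting any palette other than their mergings.

**Theorem 2 (Prescribed failure).** *Let $\mathcal B$ be a finite nonempty set of palettes. There are connected non-isomorphic graphs $G_t,H_t$ on $n_t\to\infty$ vertices such that, for every palette $\mu$:*

1. *If $\mu$ is a merging of a member of $\mathcal B$, then $s_\mu(G_t,H_t)\ge\exp(n_t^{1-o(1)})$.*
2. *Otherwise, one trial per graph distinguishes $G_t$ and $H_t$ with error tending to zero.*

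*For each $\delta>0$, the convergence in (2) is uniform over palettes at total variation distance at least $\delta$ from all mergings of members of $\mathcal B$.*

The proof builds a block that hides one bit from WL only if a large vertex set has exactly the color frequencies of a small one. The small set must be monochromatic on groups whose relative sizes approximate a chosen $\nu\in\mathcal B$. A doubling scheme enforces the equality with few constraints. The bit is then hidden with subexponentially small probability under $\nu$, but with exponentially small probability under any palette that is not a merging of $\nu$. A parity tree amplifies this difference.

The exponent is essentially optimal. Under $\mathrm{Unif}_q$ all trial probabilities are multiples of $q^{-n}$, so a finite trial complexity is always $O(q^{2n})$.

**Corollary 3 (Sets of failing palette sizes).** *Fix $s\ge1$. A set $N$ of positive integers equals $\{q:s_{\mathrm{Unif}_q}(G,H)>s\}$ for some non-isomorphic pair $G,H$ if and only if $N$ is finite and closed under taking divisors.*

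For example, on some pair every odd palette size up to $1001$ fails with a million trials, while two colors succeed with one trial.

### 3.3 Averaging aggregation

**Theorem 4 (Comparison for averaging networks).** *For laws $\mu,\nu$, we have $\mathcal A_{\rm avg}(\mu)\subseteq\mathcal A_{\rm avg}(\nu)$ if and only if $\nu$ has infinite support or $\mu$ is a merging of $\nu$.*

Up to a small error, an averaging network depends on finitely many moments of its features. A law of infinite support can reproduce these moments. A palette instead satisfies moment identities. For instance, every nonconstant real function of a uniform three-valued variable has kurtosis $3/2$, whereas a fair coin has kurtosis $1$. We show that such an identity exists whenever $\mu$ is not a merging of $\nu$, and we turn it into a sequence of graph pairs.

### 3.4 Max aggregation and continuous features

We measure the cost of replacing $\mu$ by $\nu$ through

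$$\operatorname{loss}(\mu\mid\nu)=\sup_F\,\inf_{F'}\,\sup_G\big|\overline F_\mu(G)-\overline{F'}_\nu(G)\big|.$$

Here $F$ ranges over MPNNs that are $1$-Lipschitz for $\mu$. The competitor $F'$ may have any depth, width, and Lipschitz constant.

**Theorem 5 (Loss and deficiency).** *For all laws $\mu,\nu$,*

$$\tfrac12\,\Delta(\mu\mid\nu)\le\operatorname{loss}(\mu\mid\nu)\le\Delta(\mu\mid\nu).$$

*The same bounds hold when $F$ and $F'$ are restricted to max networks. Each of the inclusions $\mathcal A(\mu)\subseteq\mathcal A(\nu)$ and $\mathcal A_{\max}(\mu)\subseteq\mathcal A_{\max}(\nu)$ is equivalent to $\Delta(\mu\mid\nu)=0$.*

For the lower bound, we attach a gadget for every plausible guess of the features on a set of data vertices. A max network can search for an accurate guess. A second graph contains only guesses that contradict themselves. If the deficiency is large, then under $\nu$ every plausible guess looks almost the same as a contradictory one.

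**Corollary 6 (Continuous and discrete features).**

1. *For $q\ge2$ and $d\ge1$, neither of $\mathcal A(\mathrm{Unif}_q)$ and $\mathcal A(\mathrm{Unif}[0,1]^d)$ contains the other. Replacing a fair coin on $\{0,1\}$ by any law with connected support has loss at least $1/4$.*
2. *All atomless laws with connected support have the same class $\mathcal A$, in any dimension. It is contained in the class of every atomless law.*
3. *No law is most expressive. For each $\nu$, all but countably many $p\in(0,1)$ satisfy $\operatorname{loss}(\mathrm{Bernoulli}(p)\mid\nu)\ge1/4$.*
4. *Every palette $\nu$ with $q$ colors satisfies $\operatorname{loss}(\mathrm{Unif}[0,1]^d\mid\nu)\ge\frac14q^{-1/d}$.*

A coin can be obtained by thresholding a uniform feature, but a network must approximate the threshold continuously. Part (1) shows that no architecture in the class can repair this error at all graph sizes. When $q$ is a $d$-th power, the grid quantization of [1, Theorem 3] has error at most $\frac12q^{-1/d}$ in our norm. Part (4) shows that this is optimal within a factor of two, even if the palette and the network are redesigned.

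## 4 Conclusions

Feature distributions do not lie on a single scale of expressivity. Finite palettes are ordered by merging, so the budget convention in the color hierarchy of [1] cannot be dropped. Continuous features are optimal for averaging networks, but uniform features on a cube become incomparable with colors once maxima are available.

These are worst-case statements. Our separating graphs are large and have unbounded degree, and we make no claim about typical data or bounded-degree classes. The approximation results do not cover unnormalized sums or laws of unbounded support. We have not determined whether the factor of two in Theorem 5 is necessary.

## A Additional Framework Details

A *continuous network* is a finite composition of continuous nodewise maps and aggregations, followed by pooling and a continuous readout. An aggregation step may keep the vertex's current state alongside the aggregate.

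**Lemma 7 (Realization).** *Fix a continuous network and a compact set of input features.*

*(a) If its nodewise maps and readout are ReLU MLPs, then an MPNN with the same kinds of aggregation and pooling computes it exactly.*

*(b) In general, these maps can be replaced by ReLU MLPs, or by polynomials, with arbitrarily small error uniformly over all graphs.*

*Proof.* Aggregation does not increase the maximum norm, so all intermediate values are bounded independently of the graph. For (a), shift signed values by a constant so that they pass unchanged through a ReLU, and keep a channel equal to $1$. The next affine map can undo the shift, since $\mathsf{AGG}(h+c)=\mathsf{AGG}(h)+c\,\mathsf{AGG}(1)$ for all four aggregations. Nodewise layers take $W_2=0$.

For (b), approximate each map on a compact neighborhood of its possible inputs. Uniform continuity and the nonexpansiveness of aggregation and pooling control the accumulated error. ∎

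**Lemma 8 (Feature conversion).**

*(a) If $\mu$ is a merging of $\nu$, then $s_\nu\le s_\mu$ and $\Delta(\mu\mid\nu)=0$.*

*(b) Let $F$ be $L$-Lipschitz for $\mu$, and let $\varepsilon>0$. Some $F'$ with the same kinds of aggregation and pooling satisfies $\sup_G|\overline F_\mu(G)-\overline{F'}_\nu(G)|\le L(\Delta(\mu\mid\nu)+\varepsilon)$.*

*(c) Let $\mu$ be a palette whose colors are at distance at least $2\eta$ from each other. If $\Delta(\mu\mid\nu)<\eta$, then $\mu=g_*\nu$ for a continuous map $g:\operatorname{supp}\nu\to\operatorname{supp}\mu$.*

*Proof.* (a) Applying $g$ to every color inside $\Pi(G,\chi)$ gives $\Pi(G,g\circ\chi)$. Also, every map on a finite set is continuous.

(b) Choose a ReLU MLP $\varphi$ with $W_\infty(\varphi_*\nu,\mu)<\Delta(\mu\mid\nu)+\varepsilon$. Clipping $\varphi$ to the bounding box of $\operatorname{supp}\mu$ preserves this inequality. Let $F'$ apply $\varphi$ at each vertex and then run $F$. Coupling the features independently at each vertex gives the bound.

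(c) Choose $\varphi$ with $W_\infty(\varphi_*\nu,\mu)<\eta'<\eta$. Then $\varphi(\operatorname{supp}\nu)$ lies in the disjoint closed $\eta'$-balls around the colors, and each ball receives exactly the mass of its center. Let $g(y)$ be the center of the ball containing $\varphi(y)$. ∎

## B Prescribed Failure of Random-Color WL

We first use graphs with deterministic vertex labels, which WL reads together with the random colors. The labels are removed in Section B.3. Throughout, $t$ is large, and implicit constants may depend on $\mathcal B$. We write $\operatorname{hist}(S)$ for the vector of color counts on a vertex set $S$.

### B.1 A block that tests color frequencies

Fix $\nu\in\mathcal B$ with masses $\nu_1,\dots,\nu_q>0$. Choose positive integers $a_1,\dots,a_q$ with sum $t$ and $|a_j-t\nu_j|\le1$. Take disjoint sets $A_0,\dots,A_t,A'_0,\dots,A'_t$ with

$$|A_0|=|A'_0|=t,\qquad |A_i|=|A'_i|=t2^{i-1}\quad(1\le i\le t).$$

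Let $A=\bigcup_iA_i$, $A'=\bigcup_iA'_i$, and $D=A\cup A'$. Split each of $A_0$ and $A'_0$ into numbered groups of sizes $a_1,\dots,a_q$. List the following pairs of sets as $(L_e,R_e)$, for $e=1,\dots,r$:

- $(\varnothing,\varnothing)$;
- $(\{u\},\{u'\})$, whenever $u\in A_0$ and $u'\in A'_0$ lie in groups with the same number;
- $(A_i,A'_i)$ and $(A_i,\,A'_0\cup\dots\cup A'_{i-1})$, for $1\le i\le t$.

Then $3\le r=O(t^2)$. Each set $S_e=(A\setminus L_e)\cup R_e$ contains half of $D$.

For $\beta\in\{0,1\}$, the *block* $B^\beta$ consists of $D$ and *checker* vertices $c_e^0,c_e^1$ for $1\le e\le r$. Join $c_e^0$ to $S_e$ and $c_e^1$ to $D\setminus S_e$. For $i\in\{0,1\}$, add the edges $c_e^ic_{e+1}^i$ for $e<r$, and the edge $c_r^ic_1^{i\oplus\beta}$. The checkers thus induce $2C_r$ in $B^0$ and $C_{2r}$ in $B^1$. All vertices of $D$ share one label, and $c_e^0,c_e^1$ have label $e$.

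Call a colored block *even* if $\operatorname{hist}(S_e)=\operatorname{hist}(D\setminus S_e)$ for all $e$. Call it *erased* if it is even and all its checkers have the same color.

**Lemma 9 (Even blocks).** *A block is even if and only if the two groups numbered $j$ are monochromatic in a common color $g(j)$ for each $j$, and*

$$\operatorname{hist}(A_i)=\operatorname{hist}(A'_i)=2^{i-1}\operatorname{hist}(A_0)\qquad(1\le i\le t).$$

*Proof.* We have $\operatorname{hist}(S_e)=\operatorname{hist}(A)-\operatorname{hist}(L_e)+\operatorname{hist}(R_e)$, and $S_e=A$ for the empty pair. Evenness therefore means that $\operatorname{hist}(A)=\operatorname{hist}(A')$ and $\operatorname{hist}(L_e)=\operatorname{hist}(R_e)$ for all $e$. The singleton pairs give the condition on groups. The remaining pairs give the displayed equations by induction on $i$. Conversely, the stated conditions imply all these equalities. ∎

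**Lemma 10 (Hiding and revealing the bit).**

*(a) Suppose that an erased block lies in a larger graph and all its vertices have the same neighbors outside it. Then switching between $B^0$ and $B^1$ changes no vertex pattern.*

*(b) A fixed decoder recovers $\beta$ from $\Pi(B^\beta,\chi)$ whenever the block is not even.*

*Proof.* (a) In either version, a vertex of $D$ has one checker neighbor of each label. A checker of label $e$ is adjacent to half of each color class of $D$, and to one checker of each label $e\pm1 \pmod r$. All checkers have the same color. By simultaneous induction on rounds, block vertices with equal label and color have equal patterns, and every vertex has the same pattern in both versions.

(b) For some $e$, the two checkers of label $e$ have different patterns after one round. Consecutive checker pairs are joined by perfect matchings, so every pair is eventually separated. All $2r$ checkers then have distinct patterns. Since a pattern records the patterns of the neighbors, $\Pi$ determines the graph induced on the checkers. This graph is connected exactly when $\beta=1$. ∎

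**Lemma 11 (Probabilities).**

*(a) Under $\nu$, the block is erased with probability at least $\exp(-O(2^t/t))$.*

*(b) Let $\mu$ be at total variation distance at least $\delta$ from every merging of $\nu$, and let $t\ge q/\delta$. Under $\mu$, the block is even with probability at most $\exp(-\delta^2t2^t/4)$.*

*Proof.* (a) Require color $j$ on both groups numbered $j$, and color $1$ on all checkers. This has probability $\exp(-O(t^2))$. By Lemma 9, it remains to require empirical distribution $a/t$ on each $A_i$ and $A'_i$ with $i\ge1$.

On a set whose size $m$ is a multiple of $t$, this has probability at least $(m+1)^{-q}\exp(-m\,\mathrm{KL}(a/t\,\|\,\nu))$ [17, Theorem 11.1.4]. Moreover,

$$\mathrm{KL}(a/t\,\|\,\nu)\le\sum_j\frac{(a_j/t-\nu_j)^2}{\nu_j}=O(t^{-2}).$$

There are $2t$ such sets, of total size less than $2t2^t$. By independence, the probability of all requirements is at least $\exp(-O(t^2)-O(2^t/t))$.

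(b) Condition on the colors of $A_0$. Evenness is possible only if they define a map $g$ as in Lemma 9, and it then requires $A_t$ to have empirical distribution $g_*(a/t)$. This distribution is within $q/(2t)\le\delta/2$ of $g_*\nu$. Hence it differs from $\mu$ by at least $\delta/2$ on some set of colors determined by $g$. Hoeffding's inequality bounds the conditional probability by $\exp(-2(\delta/2)^2|A_t|)$. ∎

### B.2 The parity tree

We combine the blocks as in [1, Appendix C]. Take a perfect binary tree with $k=2^{2^t}$ leaves. Assign a member of $\mathcal B$ to each leaf, using each member at least $\lfloor k/|\mathcal B|\rfloor$ times.

Each tree node $\omega$ has two vertices $x_\omega^0,x_\omega^1$. If $\omega$ has children $\alpha,\alpha'$, add four gadget vertices $z_\omega^{ij}$, for $i,j\in\{0,1\}$. Join $z_\omega^{ij}$ to $x_\alpha^i$, $x_{\alpha'}^j$, and $x_\omega^{i\oplus j}$. If $\omega$ is a leaf, join $x_\omega^i$ to every vertex of a new copy of $B^i$, built for the palette assigned to $\omega$.

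Block labels also record the assigned palette. All other vertices are labeled by their height and their kind ($x$ or $z$). Finally, obtain $Y^\beta$ by giving $x_{\rm root}^\beta$ a label of its own.

**Lemma 12 (Parity tree).**

*(a) Let $E$ be the event that both blocks at some leaf are erased. For any palette, the trials on $Y^0$ and $Y^1$ have the same conditional law given $E$.*

*(b) A fixed decoder recovers $\beta$ from $\Pi(Y^\beta,\chi)$ whenever no block is even.*

*Proof.* (a) For $\chi\in E$, let $\omega$ be the first leaf with two erased blocks. Define an involution $\tau_\omega$ of the vertices as follows. It swaps $x_\alpha^0,x_\alpha^1$ for each $\alpha$ on the path from $\omega$ to the root. In each gadget along this path, it flips the index belonging to the child on the path. It also exchanges corresponding vertices of the two blocks at $\omega$.

Then $\tau_\omega$ is an isomorphism from $Y^0$ to the graph obtained from $Y^1$ by switching both blocks at $\omega$. Lemma 10(a) gives $\Pi(Y^0,\chi)=\Pi(Y^1,\chi\circ\tau_\omega)$. The map $\chi\mapsto\chi\circ\tau_\omega$ preserves probabilities and the set of leaves with two erased blocks. It is therefore a measure-preserving involution of $E$.

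(b) Labels allow us to delete all non-block vertices from a pattern. Thus, at a leaf, the pattern of $x_\omega^i$ determines $\Pi$ of its block in isolation. By Lemma 10(b), it determines $i$. Proceeding up the tree, the pattern of $z_\omega^{ij}$ determines $i\oplus j$ through its two lower neighbors. The pattern of $x_\omega^i$ then determines $i$ through any lower neighbor. At the specially labeled vertex this gives $\beta$. ∎

### B.3 Removing labels and counting trials

Both $Y^0$ and $Y^1$ use the same $O(2^t)$ labels, which we number from $1$. For each label $a$, add a vertex joined to all vertices of that label and to $a$ new pendant vertices. Now forget the labels, and call the resulting graphs $G_t$ and $H_t$. They are connected and have

$$n_t=\Theta(kt2^t)+O(4^t)=k^{1+o(1)}$$

vertices.

The pendant vertices are the only vertices of degree one. Patterns therefore identify the added vertices and recover all labels, so an unlabeled trial determines the labeled trial.

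Conversely, an unlabeled trial is a fixed function of the labeled trial and the colors of the added vertices. Indeed, by induction on rounds, these data determine the pattern of each added vertex. Together with the labeled pattern of an original vertex, they also determine its unlabeled pattern. The added colors are independent of the others, so Lemma 12 holds for $G_t,H_t$.

*Proof of Theorem 2.* Under an injective coloring no block is even. If $G_t$ and $H_t$ were isomorphic, transporting such a coloring would give equal trials that decode to different bits. So they are not isomorphic.

For (1), Lemma 8(a) lets us assume $\mu=\nu\in\mathcal B$. By Lemma 11(a), each leaf assigned to $\nu$ has two erased blocks with probability at least $k^{-O(1/t)}$. These events are independent. By Lemma 12(a), the total variation distance between the trial laws is at most

$$\Pr(E^c)\le\exp\big(-k^{1-O(1/t)}\big)=\exp\big(-n_t^{1-o(1)}\big).$$

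The acceptance probabilities of a successful test on $(G_t,G_t)$ and $(G_t,H_t)$ differ by at least $1/3$. They also differ by at most $s\Pr(E^c)$. This proves (1).

For (2), the distance from a fixed palette $\mu$ to a merging of a member of $\mathcal B$ takes only finitely many values. If $\mu$ is not such a merging, all these values are at least some $\delta>0$. Decode both trials and compare the bits. By Lemmas 11(b) and 12(b), the error is at most $4k\exp(-\delta^2t2^t/4)$. Since $k=2^{2^t}$, this tends to zero, uniformly in $\mu$ for fixed $\delta$. ∎

*Proof of Corollary 3.* The set of failing sizes is closed under divisors by Lemma 8(a). It is finite by the following observation from [1]. If the graphs have at most $n$ vertices and $q\ge3n^2$, both colorings are injective with probability at least $2/3$, and the trials then determine both graphs.

The empty set is realized by any pair that uncolored WL distinguishes. For nonempty $N$, apply Theorem 2 to $\mathcal B=\{\mathrm{Unif}_r:r\in N\}$ and let $Q=\max N$. The uniform mergings of these palettes are exactly those with size in $N$. For $q>Q$, the palette $\mathrm{Unif}_q$ is at distance at least $1/(Q+1)$ from every palette with at most $Q$ colors. Only finitely many other $q\notin N$ remain, so a single $\delta$ works for all $q\notin N$. Any sufficiently large $t$ gives the required pair. ∎

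## C Comparison for Averaging Networks

This appendix proves Theorem 4. If $\mu$ is a merging of $\nu$, the inclusion follows from Lemma 8. Throughout, $X\sim\mu$ and $Y\sim\nu$.

### C.1 Infinite support suffices

**Lemma 13 (Matching mixed moments).** *Let $\nu$ have infinite support. For any real numbers $(m_B)_{\varnothing\ne B\subseteq[k]}$, there are continuous functions $f_1,\dots,f_k$ with $\mathbb E\prod_{i\in B}f_i(Y)=m_B$ for all $B$.*

*Proof.* Choose continuous functions $\psi_B\ge0$ with disjoint supports, each positive at some point of $\operatorname{supp}\nu$. Put $f_i=\sum_{B\ni i}c_{B,i}\psi_B$. Then

$$\mathbb E\prod_{i\in B}f_i(Y)=\sum_{B'\supseteq B}\mathbb E\big[\psi_{B'}(Y)^{|B|}\big]\prod_{i\in B}c_{B',i}.$$

Choose the coefficients in decreasing order of $|B|$. At each step, the term $B'=B$ can be given any real value. ∎

Let $F$ be an averaging network with features in $\mathbb R^d$. By Lemma 7, it is uniformly close to an averaging continuous network $P$ whose maps are polynomials. The function $P(G,\cdot)$ is then a polynomial of degree at most some $m$ independent of $G$.

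For $a\in[d]^k$ and scalar vertex signals $g_1,\dots,g_k$, let $\Lambda_a(G;g_1,\dots,g_k)$ be the coefficient of $s_1\cdots s_k$ in $P(G,\sum_is_ig_ie_{a_i})$. Here $e_1,\dots,e_d$ are the coordinate vectors. The function $\Lambda_a$ is multilinear in the signals. By interpolation in $s$, it is a fixed linear combination of evaluations of $P$, and hence an averaging continuous network. Taylor's formula gives

$$P(G,x)=P(G,0)+\sum_{k=1}^m\frac1{k!}\sum_{a\in[d]^k}\Lambda_a(G;x_{\cdot,a_1},\dots,x_{\cdot,a_k}).$$

Each $\Lambda_a$ is a linear combination of products $g_1(v_1)\cdots g_k(v_k)$. By independence across vertices, the expectation of its term in the display depends on $\mu$ only through the numbers $m_B=\mathbb E\prod_{i\in B}X_{a_i}$.

Apply Lemma 13 separately to each $a$, and feed the signals $g_i(v)=f_i(Y_v)$ into $\Lambda_a$. Summing the terms gives an averaging continuous network whose expectation under $\nu$ equals $\overline P_\mu$ on every graph. Lemma 7 now gives $\overline F_\mu\in\mathcal A_{\rm avg}(\nu)$. This class is closed under uniform limits, so the inclusion follows.

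### C.2 A separating moment identity

For the converse, let $\nu$ be a palette with masses $\nu_1,\dots,\nu_q>0$, and suppose that $\mu$ is not a merging of $\nu$. Choose a linear functional $\theta$ that is injective on $\operatorname{supp}\mu$ if this set is finite, and on $q+1$ of its points otherwise. The law of $Z=e^{\theta(X)}$ is then not a merging of $\nu$.

Put $M_k(t)=\sum_{c=1}^q\nu_ct_c^k$ for $t\in\mathbb C^q$. We write $\lambda\vdash m$ for an integer partition of $m$.

**Lemma 14 (Moment identity).** *There are $m\ge1$ and real numbers $(c_\lambda)_{\lambda\vdash m}$ such that*

$$\sum_\lambda c_\lambda\prod_iM_{\lambda_i}(t)=0\ \text{ for all }t,\qquad \gamma:=\sum_\lambda c_\lambda\prod_i\mathbb EZ^{\lambda_i}\ne0.$$

*Proof.* Suppose not. A polynomial relation among the $M_k$ splits into homogeneous parts, and into real and imaginary parts. So the moments of $Z$ satisfy every such relation. Hence $M_k\mapsto\mathbb EZ^k$ defines an algebra homomorphism from $\mathcal R=\mathbb C[M_1,M_2,\dots]$ to $\mathbb C$.

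The polynomials $M_1,\dots,M_q$ have no common zero other than the origin. To see this, group the equal nonzero coordinates of a common zero. A Vandermonde determinant forces each group to have total mass zero, which is impossible.

When homogeneous polynomials of positive degree have only this common zero, the polynomial ring is a finite module over the algebra they generate; see [15, proof of Proposition 3.1]. Thus $\mathbb C[t]$ is integral over $\mathcal R$. By lying-over [18, Theorem 5.10 and Corollary 5.8], every maximal ideal of $\mathcal R$ is the contraction of a maximal ideal of $\mathbb C[t]$. By the Nullstellensatz, our homomorphism is evaluation at some $t^*\in\mathbb C^q$. Consequently,

$$\mathbb E\,g(Z)=\sum_c\nu_c\,g(t^*_c)\qquad\text{for every polynomial }g.$$

Taking $g(z)=\prod_c(z-t_c^*)(z-\overline{t_c^*})$ shows that $Z\in\{t_1^*,\dots,t_q^*\}$ almost surely. Interpolation on this set gives $\Pr(Z=z)=\sum_{c:\,t_c^*=z}\nu_c$. So the law of $Z$ is a merging of $\nu$, a contradiction. ∎

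Setting $t=(1,\dots,1)$ gives $\sum_\lambda c_\lambda=0$. After rescaling, we may write $c=c^+-c^-$ with probability vectors $c^\pm$.

### C.3 From the identity to graph pairs

For $\lambda\vdash m$, define a graph $S_\lambda^R$ with one *hub* $h_i$ for each part of $\lambda$. Add $R$ disjoint stars, each with a center and $m$ outer vertices. In each star, join every outer vertex to exactly one hub, using $h_i$ exactly $\lambda_i$ times.

Let $G^\pm$ be the disjoint union, over $\lambda$, of $\lfloor Nc_\lambda^\pm\rfloor$ copies of $S_\lambda^R$. All limits below take $N\to\infty$ first and $R\to\infty$ second.

**Lemma 15 (The pairs agree under $\nu$).** *For every averaging network $F'$, we have $\overline{F'}_\nu(G^+)-\overline{F'}_\nu(G^-)\to0$.*

*Proof.* Each component contains an $O(1/N)$ fraction of the vertices. We may therefore replace all order-normalized sums by zero. The components then evolve independently.

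Consider one component and condition on its hub colors. Let $w\in\mathbb Z^q$ count these colors, with $h_i$ counted $\lambda_i$ times. The *type* of an outer vertex is the pair consisting of its color and its hub's color. The *configuration* of a star is its center's color together with the multiset of its $m$ types. A configuration determines $w$.

We claim that at each layer, up to an error that almost surely tends to zero uniformly over vertices as $R\to\infty$:

- a center's state is a function of its configuration;
- an outer vertex's state is a function of its type and its star's configuration;
- a hub's state is a function of its color and $w$.

Moreover, these functions do not depend on $\lambda$.

The claim holds initially, and the induction step is immediate for centers and outer vertices. For a hub, fix one outer position attached to it and average over the $R$ stars. By the law of large numbers, this average converges to an expectation over the independent colors of a star. That expectation depends only on the hub's color and on the multiset of hub colors at the other positions, which is then determined by $w$. Averaging over the $\lambda_i$ positions gives the same value. This proves the claim.

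The mean final state of the component therefore converges to a vector $\Phi(w)$, where $\Phi$ does not depend on $\lambda$. The ratios of component orders tend to one. By the law of large numbers across components and bounded convergence, the pooled vector of $G^\pm$ tends to $\sum_\lambda c_\lambda^\pm\,\mathbb E_\lambda\Phi(w)$.

The probability generating function of $w$ in $S_\lambda^R$ is $\prod_iM_{\lambda_i}(t)$. By Lemma 14, the two mixtures give $w$ the same law, so the two limits agree. The readout is continuous and its inputs are bounded, which completes the proof. ∎

It remains to separate these pairs under $\mu$. Let $\mathsf M$ be the neighbor-mean operator, and define

$$f_v=\theta(x_v),\qquad\zeta=2\mathsf M^2f-f,\qquad F(G,x)=\frac1{|V(G)|}\sum_ve^{m\zeta_v}.$$

By Lemma 7, $\overline F_\mu\in\mathcal A_{\rm avg}(\mu)$.

At a center $v$ we have $m\zeta_v=\sum_i\lambda_if_{h_i}$, so $\mathbb Ee^{m\zeta_v}=\prod_i\mathbb EZ^{\lambda_i}$. At an outer vertex $u$ with center $v$ and hub $h$, we have $\zeta_u=(\mathsf Mf)_v-f_u+(\mathsf Mf)_h$. The last term tends to $\mathbb E\theta(X)$, and the law of the rest does not depend on $\lambda$. Hubs form a vanishing fraction of the vertices. Hence

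$$\overline F_\mu(G^+)-\overline F_\mu(G^-)\longrightarrow\frac{\gamma}{m+1}\ne0.$$

By Lemma 15, every averaging network with law $\nu$ has uniform error at least $|\gamma|/(2m+2)$ against $\overline F_\mu$. This proves Theorem 4. ∎

## D Comparison with Max Aggregation

Lemma 8(b) gives the upper bound in Theorem 5, and both inclusions when $\Delta:=\Delta(\mu\mid\nu)$ is zero. The next proposition gives the remaining assertions.

**Proposition 16.** *Let $0<\varepsilon<\Delta/7$. There is a max network $F$, $1$-Lipschitz for $\mu$, such that every MPNN $F'$ satisfies*

$$\sup_G\big|\overline F_\mu(G)-\overline{F'}_\nu(G)\big|\ge\frac{\Delta-7\varepsilon}{2}.$$

### D.1 The graph pair

Let $2b$ be the longest side length of the bounding box of $\operatorname{supp}\mu$. We may assume that this is the side in the first coordinate. Taking a constant map $\varphi$ shows that $\Delta\le b$. Put $\rho=\Delta-2\varepsilon$.

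Choose points $c_1,\dots,c_m$ and a Borel map $\kappa:\operatorname{supp}\mu\to[m]$ with $\|x-c_{\kappa(x)}\|\le\varepsilon$. Let $p_j=\mu(\kappa^{-1}(j))$. Say that $i,j\in[m]$ *conflict* if $\|c_i-c_j\|>2\rho$. A conflicting pair exists because $2b-2\varepsilon>2\rho$.

Let $D=[M]$. A map $f:D\to[m]$ is *balanced* if $\big||f^{-1}(j)|-Mp_j\big|\le M^{2/3}$ for all $j$. Define two families of tuples $S=(S_1,\dots,S_m)$ of subsets of $D$:

$$\mathcal S_0=\{S:S_i\cap S_j\ne\varnothing\text{ for some conflicting }i,j\},$$

$$\mathcal S_1=\mathcal S_0\cup\{S:\text{some balanced }f\text{ has }u\in S_{f(u)}\text{ for all }u\in D\}.$$

Both families are closed under enlarging the sets $S_j$. For $\beta\in\{0,1\}$ and integers $N,R$, the graph $G_\beta$ has two parts.

- The *core* contains the data vertices $D$, which have role $0$. For each $S\in\mathcal S_\beta$, it also contains $N$ disjoint cliques of size $m$. The $j$-th vertex of each clique has role $j$ and is joined to $S_j$.
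- The *frame* contains independent sets $T_{-1},T_0,\dots,T_m$ of size $R$, with consecutive sets completely joined. It also contains a vertex $y$ joined to all these sets, and a pendant vertex $z$ joined to $y$.

Finally, join $T_j$ completely to the core vertices of role $j$, for $0\le j\le m$. Roles are not supplied as input. The frame lets a network recover them, and for large $R$ it dominates all averages. Both graphs have diameter at most four.

### D.2 Separation under $\mu$

We represent truth values by numbers in $[0,b]$. Write $\neg a=b-a$, write $\wedge$ and $\vee$ for minimum and maximum, and put $(\Diamond a)_v=\max_{u\sim v}a_u$. These operations are nonexpansive in the maximum norm. Define

$$\mathsf{leaf}_v=b-\tfrac12\Big(\max_{u\sim v}x_{u,1}-\min_{u\sim v}x_{u,1}\Big),\qquad (d_j)_v=\|x_v-c_j\|.$$

These signals are $1$-Lipschitz in the features. Next put

$$\mathsf{hub}=\Diamond\mathsf{leaf},\qquad\mathsf{tag}=\Diamond\mathsf{hub}\wedge\neg\mathsf{leaf},\qquad\mathsf{core}=\neg(\mathsf{leaf}\vee\mathsf{hub}\vee\mathsf{tag}),$$

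$$\tau_{-2}=0,\qquad\tau_{-1}=\mathsf{tag}\wedge\neg\Diamond\mathsf{core},\qquad\tau_{j+1}=\mathsf{tag}\wedge\Diamond\tau_j\wedge\neg\tau_{j-1},$$

and let $\mathsf{role}_j=\mathsf{core}\wedge\Diamond\tau_j$ for $0\le j\le m$. Finally, set

$$e=\bigvee_{j=1}^m\big(\mathsf{role}_j\wedge\Diamond(\mathsf{role}_0\wedge d_j)\big),\qquad g=e\vee\Diamond e\vee\neg\bigvee_{j=1}^m\mathsf{role}_j.$$

The network $F$ replaces $g$ by its minimum over closed neighborhoods four times, and then applies mean pooling. By Lemma 7(a), it is a max network. It is $1$-Lipschitz for $\mu$, takes values in $[0,b]$, and does not depend on $M,N,R$.

**Lemma 17.** *For all sufficiently large $M$ and $R$, and all $N\ge1$, we have $\overline F_\mu(G_0)-\overline F_\mu(G_1)\ge\rho-4\varepsilon$.*

*Proof.* Suppose first that $\mathsf{leaf}$ is replaced by $b$ times the indicator of $z$. Then $\tau_j$ and $\mathsf{role}_j$ are $b$ times the indicators of $T_j$ and of role $j$. The signal $g$ equals $b$ outside the cliques. On a clique for $S$ it equals

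$$\operatorname{cost}(S)=b\wedge\max_j\max_{u\in S_j}\|\xi_u-c_j\|.$$

The output is therefore $\min_{S\in\mathcal S_\beta}\operatorname{cost}(S)$.

Every vertex other than $z$ is adjacent to an entire set $T_j$. With probability tending to one as $R\to\infty$, each $T_j$ has first coordinates within $\varepsilon$ of both ends of their range. On this event, the true signal $\mathsf{leaf}$ is within $\varepsilon$ of its replacement. So $F$ is within $\varepsilon$ of the minimum cost.

By the triangle inequality, every tuple in $\mathcal S_0$ has cost at least $\rho$. With probability tending to one as $M\to\infty$, the map $u\mapsto\kappa(\xi_u)$ is balanced. Its fibers then form a tuple in $\mathcal S_1$ of cost at most $\varepsilon$. The expected outputs thus differ by at least $\rho-3\varepsilon-o(1)$. ∎

### D.3 Indistinguishability under $\nu$

The deficiency enters through the following lemma.

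**Lemma 18 (Unavoidable conflicts).** *Fix $\delta>0$, and draw the features on $D$ independently from $\nu$. With probability tending to one as $M\to\infty$, every balanced $f$ admits $u_1,u_2\in D$ such that $\|\xi_{u_1}-\xi_{u_2}\|\le\delta$ and $f(u_1),f(u_2)$ conflict.*

*Proof.* Use the initial segments of one infinite independent sequence. Its empirical measures almost surely converge weakly to $\nu$. Fix such a sequence. It suffices to show that the conclusion fails for only finitely many $M$.

Suppose instead that $f_M$ is a counterexample for infinitely many $M$. Along a subsequence, the empirical measures of the pairs $(\xi_u,f_M(u))$ converge to a measure $\Gamma$ on $\operatorname{supp}\nu\times[m]$. Its marginals are $\nu$ and $p$.

Cover $\operatorname{supp}\nu$ by finitely many open balls $O_a$ of radius $\delta/2$. Let $J_a=\{j:\Gamma(O_a\times\{j\})>0\}$. By the portmanteau theorem, for large $M$ in the subsequence, each $j\in J_a$ equals $f_M(u)$ for some $u$ with $\xi_u\in O_a$. Hence $J_a$ contains no conflicting pair, and $\{c_j:j\in J_a\}$ has diameter at most $2\rho$. In the maximum norm, this set lies within $\rho$ of a single point $z_a$.

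Take a continuous partition of unity $(\psi_a)$ subordinate to the cover, and put $\varphi=\sum_a\psi_az_a$. For $\Gamma$-almost every $(x,j)$, we have $j\in J_a$ whenever $x\in O_a$. Convexity of the norm then gives $\|\varphi(x)-c_j\|\le\rho$.

The law with masses $p_j$ at the points $c_j$ is within $\varepsilon$ of $\mu$ in $W_\infty$. Therefore $W_\infty(\varphi_*\nu,\mu)\le\rho+\varepsilon<\Delta$, a contradiction. ∎

**Lemma 19.** *For every MPNN $F'$, there are arbitrarily large $M,N,R$ with $|\overline{F'}_\nu(G_0)-\overline{F'}_\nu(G_1)|\le\varepsilon$.*

*Proof.* Fix $\delta>0$, and give both graphs the same features on $D$ and on the frame. Taking $M$ large and then $N$ large makes the following events hold with probability arbitrarily close to one.

- (E1) The conclusion of Lemma 18 holds.
- (E2) In each graph and for each of its tuples $S$, the feature vectors of the $N$ cliques for $S$ are $\delta$-dense in $(\operatorname{supp}\nu)^m$.

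Assume both events. We define a relation between the vertices of $G_0$ and $G_1$. Each frame vertex is related to its own copy. Two data vertices are related if their features are within $\delta$. Cliques for $S$ and $S'$ *match* if, for each $j$, their $j$-th vertices have features within $\delta$, every element of $S_j$ is related to an element of $S'_j$, and conversely. Corresponding vertices of matching cliques are related.

*Every clique has a match.* Let its tuple be $S$. If $S\in\mathcal S_0$, take $S'=S$. Otherwise, let $f$ be a balanced map witnessing $S\in\mathcal S_1$. Take $u_1,u_2$ from (E1), and form $S'$ by adding $u_1$ to $S_{f(u_2)}$. In both cases $S'\in\mathcal S_0$, so $S'$ occurs in both graphs.

If $u\in S_j$ is related to a prescribed vertex $u'$, we may also add $u'$ to $S'_j$. Each added element is related to an original element of the same set. By (E2), some clique for $S'$ in the other graph matches the given clique.

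It follows that every vertex has a related vertex. Moreover, if $v,v'$ are related, then each neighbor of either is related to a neighbor of the other. For clique vertices this holds by definition. For frame vertices it holds because every core vertex has a related vertex of the same role. For data vertices it follows from the optional addition of $u'$.

Let $e_\ell$ be the largest distance between the states of related vertices at layer $\ell$. Then $e_0\le\delta$. By the preceding paragraph, max and min aggregates at related vertices differ by at most $e_\ell$.

Let $C$ bound the number of core vertices, and let $B$ bound the states of $F'$ on all graphs. Related vertices have the same frame neighbors, and a vertex with a core neighbor has at least $R$ frame neighbors. Removing the core from the numerator and denominator of a mean or an order-normalized sum therefore changes it by at most $2BC/R$. So these aggregates differ by at most $e_\ell+4BC/R$ at related vertices. The same estimates apply to pooling.

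Induction over the layers shows that the outputs differ by at most $K(\delta+C/R)$, where $K$ depends only on $F'$ and $\nu$. Outside (E1) and (E2), the outputs are still bounded independently of the graph. Since $C$ does not depend on $R$, we may choose $\delta$ small, then $M$, then $N$, and finally $R$ large to obtain the claim. ∎

*Proof of Proposition 16.* Choose the parameters so that Lemmas 17 and 19 both apply. The errors of $F'$ on $G_0$ and $G_1$ then sum to at least $\rho-5\varepsilon=\Delta-7\varepsilon$. ∎

### D.4 Consequences

*Proof of Corollary 6.* We apply Theorem 5 in each case.

For (4), the law $\varphi_*\nu$ has at most $q$ support points. If its $W_\infty$-distance from $\mathrm{Unif}[0,1]^d$ is less than $\eta$, then $q$ cubes of side $2\eta$ cover $[0,1]^d$. Comparing volumes gives $\Delta\ge\frac12q^{-1/d}$.

For (1), part (4) gives one non-inclusion. A continuous map from a connected set to a finite set is constant, so Lemma 8(c) gives the other. For the coin on $\{0,1\}$, the same lemma gives $\Delta\ge1/2$.

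For (3), suppose that $\Delta(\mathrm{Bernoulli}(p)\mid\nu)<1/2$. By Lemma 8(c), $\operatorname{supp}\nu$ has a subset of mass $p$ that is both closed and open. A compact metric space has only countably many such subsets, since each is a finite union of members of a countable base.

For (2), it suffices to prove $\Delta(\mu\mid\nu)=0$ when $\nu$ is atomless and $\operatorname{supp}\mu$ is connected. Two independent draws $Y,Y'$ from $\nu$ differ almost surely. By Fubini's theorem, some linear functional $\theta$ satisfies $\theta(Y)\ne\theta(Y')$ almost surely. Thus $\theta(Y)$ has a continuous distribution function, and composing with it maps $\nu$ continuously to $\mathrm{Unif}[0,1]$.

Partition $\operatorname{supp}\mu$ into finitely many Borel cells of diameter at most $\varepsilon$. In each cell of positive mass $p_j$, choose a point $c_j$. The closed $\varepsilon$-balls around these points cover $\operatorname{supp}\mu$. By connectedness, some finite walk visits all the $c_j$ using steps of length at most $2\varepsilon$.

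Divide $[0,1]$ into consecutive intervals of positive length, one per visit, so that the visits to $c_j$ receive total length $p_j$. Map each interval linearly onto the segment from the current point of the walk to the next, and keep the last interval constant. This continuous map sends $\mathrm{Unif}[0,1]$ to a law within $3\varepsilon$ of $\mu$ in $W_\infty$. Letting $\varepsilon\to0$ completes the proof. ∎
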